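\documentclass[12pt]{amsart}
\usepackage{amsmath, amsthm, amssymb}

\title[Shatter functions of zero sets]{Comparing the Littlestone and VC-shatter functions of families of zero sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\of}{\overline{f}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{abstract}
The zero sets of the non-trivial linear combinations of $d$ linearly independent functions into a field form a family whose VC-dimension equals its Littlestone dimension. We ask whether the two shatter functions of this family also agree, up to a constant factor. We compute both leading terms over any infinite field. The two densities equal the same integer $r$, and the ratio of the shatter functions tends to a limit of at most $r^r/r!$, which is sharp. This yields a characterization of the families that are maximal of Littlestone dimension $d-1$. We then bound the ratio at every $n$ by a constant depending only on $d$, in characteristic zero, over prime fields, and, for $d=3$, over all fields.
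\end{abstract}

\maketitle

\section{Introduction}

The VC-shatter function $\pi(n)$ of a set system counts the possible answers to $n$ membership questions fixed in advance. The Littlestone shatter function $\rho(n)$, introduced by Bhaskar \cite{Bhaskar}, counts them when each question may depend on the earlier answers. The growth exponent of $\rho$ is an integer whenever it is finite \cite{Bhaskar}, while that of $\pi$ need not be \cite{Assouad}. The two functions can be far apart even when the two dimensions agree. For instance, the edges of the incidence graphs of the finite projective planes form a system with both dimensions equal to $2$, for which $\pi(n)$ has order $n^{3/2}$ and $\rho(n)$ has order $n^2$.

Let $F$ be a field, let $\of : X \to F^d$ be a tuple of linearly independent functions, and let $\CC_{\of}$ be the family of zero sets of their non-trivial linear combinations. Guingona, Kolesnikov, Nierwinski and Soucy \cite{GKNS} show that both dimensions of $\CC_{\of}$ equal $d-1$. When finitely many proper subspaces cannot cover $\of(X)$, they show that both shatter functions equal $\binom{n}{\le d-1}$. This condition is necessary for $\pi$ to be maximal, but they give an example showing that it is not necessary for $\rho$. We ask how far apart $\pi$ and $\rho$ can be for an arbitrary $\of$.

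The closest result in combinatorial geometry is due to Lund \cite{Lund}; see also Do \cite{Do}. Extending a theorem of Beck \cite{Beck}, Lund estimates, up to a constant factor, the number of flats spanned by a finite real or complex point set. We use his parameters. Let $P$ be the set of projective points determined by $\of(X)$, and let $t_i$ be the least number of points of $P$ left uncovered by projective subspaces of positive dimensions adding up to at most $i$. Let $r$ be the least $i$ for which $t_i$ is finite. Our results are as follows.
\begin{description}
\item[Theorem \ref{Thm_Asymptotic}] If $F$ is infinite, then there are an explicit integer $m \ge 1$ and an explicit $\lambda \in [r!/r^r,1]$ such that
\[
\rho(n) = m\binom nr + O(n^{r-1}), \qquad \pi(n) = \lambda m\binom nr + O(n^{r-1}).
\]
\item[Corollary \ref{Cor_Maximal}] $\CC_{\of}$ is maximal of Littlestone dimension $d-1$ if and only if $r = d-1$, if and only if its VC-density is $d-1$.
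\item[Theorem \ref{Thm_Uniform}] If $F$ has characteristic zero or is a prime field, then for every $n$ both $\pi(n)$ and $\rho(n)$ equal
\[
\prod_{i=0}^{d-2}\bigl(1+\min(n,|F|,t_i)\bigr)
\]
up to factors depending only on $d$.
\item[Theorem \ref{Thm_Plane}] If $d=3$, then $\rho(n) \le 324\,\pi(n)$ for every $F$ and every $n$.
\end{description}
Over $\RR$ and $\mathbb{C}$, the order of magnitude of $\pi$ can also be extracted from Lund's theorem. The contributions here are the comparison with $\rho$, the exact leading terms, and the treatment of positive characteristic. Theorem \ref{Thm_Uniform} uses the recent incidence theorem of Lewko \cite{Lewko}; a similar estimate was found independently by Miao and Xie \cite{MiaoXie}. Theorem \ref{Thm_Plane} covers fields over which the product formula is false, and its analogue for abstract matroids of rank $3$ fails (Example \ref{Ex_Matroid}). We do not settle the uniform comparison for $d \ge 4$ and $n>p$ over non-prime fields of characteristic $p$.

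\section{Preliminaries}

Throughout, $d \ge 2$, $V = F^d$, and $\of : X \to V$ is linearly independent, so that $\of(X)$ spans $V$. \emph{Points}, \emph{lines} and \emph{hyperplanes} are subspaces of dimension $1$, dimension $2$ and codimension $1$. We write $y \in W$ if the point $y$ is contained in the subspace $W$. For subspaces $A$ and $W$, let $\dim_A W = \dim(A+W)-\dim A$.

Let $P$ be the set of points spanned by the non-zero values of $\of$. The members of $\CC_{\of}$ are the sets $\of^{-1}(H)$ with $H$ a hyperplane. An element $x$ with $\of(x)=0$ lies in all of them, and elements with proportional non-zero values lie in the same ones. The definitions of \cite{GKNS} therefore take the following form.

\begin{definition}
A \emph{tree of depth $n$} is a complete binary tree of depth $n$ whose internal nodes are labeled by points of $P$. A hyperplane $H$ determines a path from the root, which moves to the $1$-child when the label lies in $H$ and to the $0$-child otherwise. A leaf is \emph{realized} if some hyperplane reaches it.

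The \emph{Littlestone shatter function} $\rho(n)$ is the largest number of realized leaves in a tree of depth $n$. The \emph{VC-shatter function} $\pi(n)$ is the same maximum over \emph{level-balanced} trees, in which the label depends only on the level. Equivalently, $\pi(n)$ is the largest number of traces $H \cap Y$ on a set $Y \subseteq P$ with $|Y| \le n$.

The \emph{Littlestone density} and the \emph{VC-density} are the infima of the $c>0$ for which $\rho(n)$, respectively $\pi(n)$, is $O(n^c)$. The family is \emph{maximal of Littlestone dimension $d-1$} if $\rho(n) = \binom{n}{\le d-1}$ for all $n \ge d-1$, where $\binom{n}{\le j} = \sum_{i \le j}\binom ni$.
\end{definition}

\begin{remark}\label{Rem_Trace}
If $U \ne V$ is a subspace and $Y$ is a finite set of at most $|F|$ points, then some hyperplane $H \supseteq U$ has $H \cap Y = U \cap Y$. Indeed, the space of functionals vanishing on $U$ is not a union of $|Y|$ proper subspaces.
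\end{remark}

\begin{definition}
A \emph{partial cover} is a finite set $\GG$ of subspaces of dimension at least $2$. Its \emph{cost} is $\sum_{W \in \GG}(\dim W-1)$, and it \emph{misses} the points of $P$ that lie in none of its members. Let $t_i \in \NN \cup \{\infty\}$ be the least number of points missed by a partial cover of cost at most $i$. Let $r$ be the least $i$ with $t_i < \infty$. Note that $t_0 = |P|$ and $t_{d-1}=0$.
\end{definition}

All of our upper bounds come from one encoding of leaves. Fix a tree of depth $n$ and a subspace $A$, and let $H \supseteq A$ be a hyperplane. A node on the path of $H$ is a \emph{pivot over $A$} if its label lies in $H$ but not in the sum of $A$ and the labels of the earlier pivots. The pivot labels are independent modulo $A$, so there are at most $d-1$ pivots.

\begin{lemma}\label{Lem_Pivot}
Given the tree and $A$, the leaf reached by $H$ is determined by the set of levels of the pivots, and also by the sequence of their labels. Given the first $j$ of these labels, there are at most $n$ possibilities for the next one.
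\end{lemma}

\begin{proof}
Suppose that the path is known up to the $j$th pivot, and let $U$ be the sum of $A$ and the first $j$ pivot labels. Until the next pivot, a label lies in $H$ exactly when it lies in $U$, so the path follows a known branch with at most $n$ nodes. The next pivot is located on this branch by its level. It is also the first node of the branch that carries its label.
\end{proof}

Taking $A=0$ recovers the bound $\rho(n) \le \binom{n}{\le d-1}$.

\begin{definition}
For subspaces $L_1,\dots,L_j$, not necessarily distinct, let $L_I = \sum_{i \in I} L_i$. The sequence is \emph{free over $A$} if $\dim_A L_I \ge |I|+1$ for every non-empty $I \subseteq \{1,\dots,j\}$, and \emph{free} if it is free over $0$. In a free sequence, a non-empty $I$ is \emph{tight} if $\dim L_I = |I|+1$.
\end{definition}

Freeness is independence in the Dilworth truncation. The next two lemmas are standard in that setting (see Lov\'asz \cite{Lovasz}), and we include their short proofs.

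\begin{lemma}\label{Lem_Tight}
Let $L_1,\dots,L_j$ be free. Its maximal tight sets $I$ are pairwise disjoint, so the corresponding subspaces $L_I$ form a partial cover $\GG(L_1,\dots,L_j)$ of cost at most $j$. If $\dim L \ge 2$, then $L_1,\dots,L_j,L$ is free if and only if $L$ lies in no member of this partial cover.
\end{lemma}

\begin{proof}
If tight sets $I$ and $J$ meet, then
\[
\dim L_{I \cup J} \le \dim L_I + \dim L_J - \dim L_{I \cap J} \le |I \cup J|+1,
\]
so $I \cup J$ is tight. The longer sequence fails to be free exactly when $\dim(L_I+L) \le |I|+1$ for some non-empty $I$, that is, when $I$ is tight and $L \subseteq L_I$.
\end{proof}

Say that a point $y \in L$ is \emph{generic in $L$ for} a subspace $W$ if either $L \subseteq W$ or $y \notin W$. This excludes at most one proper subspace of $L$.

\begin{lemma}\label{Lem_Generic}
Let $L_1,\dots,L_j$ be free over $A$, with $j \ge 1$, and let $y \in L_j$.
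\begin{enumerate}
\item If $y$ is generic in $L_j$ for $A+L_I$ for all $I \subseteq \{1,\dots,j-1\}$, then $y \notin A$, $L_j \not\subseteq A+y$, and $L_1,\dots,L_{j-1}$ is free over $A+y$.
\item If $W \not\subseteq A$ and $y$ is generic in $L_j$ for $A+W$, then $W \not\subseteq A+y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\dim_A L_j \ge 2$, we have $L_j \not\subseteq A+y$.

(1): The case $I = \emptyset$ gives $y \notin A$. Let $I \neq \emptyset$. If $L_j \subseteq A+L_I$, then $\dim_A L_I \ge |I|+2$, so $\dim_{A+y} L_I \ge |I|+1$. Otherwise $y \notin A+L_I$, so $\dim_{A+y} L_I = \dim_A L_I$.

(2): If $W \subseteq A+y$, then $A+W = A+y$ contains $y$ but not $L_j$, contradicting genericity.
\end{proof}

\section{Densities and Littlestone maximality of systems of zero sets}

Until Corollary \ref{Cor_Maximal}, $F$ is infinite. Implied constants in this section may depend on $P$.

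Call a subspace $W$ \emph{thick} if $\dim W \ge 2$ and $P \cap W$ is not covered by finitely many proper subspaces of $W$. A thick subspace is spanned by points of $P$, and it contains a point of $P$ that is generic for any finite list of subspaces. By induction on dimension, finitely many thick subspaces cover all but finitely many points of $P$. Every thick subspace then lies in one of these. Hence there are finitely many maximal thick subspaces $V_1,\dots,V_k$, and the set $E$ of points of $P$ outside them is finite. We call the $V_i$ and the points of $E$ the \emph{components} of $P$.

\begin{definition}
A \emph{flat} is a proper subspace of $V$ spanned by points of $P$; this includes $0$. For a flat $A$, let $r(A)$ be the invariant $r$ of the image of $P \setminus A$ in $V/A$. Call $A$ \emph{neutral} if $r(A)=r$, and let $m$ be the number of neutral flats.

Let $B$ be the set of $\alpha \in \NN^k$ with $\sum \alpha_i = r$ such that the sequence listing each $V_i$ exactly $\alpha_i$ times is free. Put
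\[
g(x_1,\dots,x_k) = \sum_{\alpha \in B} \frac{r!}{\alpha_1!\cdots\alpha_k!}\,x_1^{\alpha_1}\cdots x_k^{\alpha_k},
\]
and let $\lambda$ be the maximum of $g$ on probability vectors. If $r=0$, let $\lambda=1$.
\end{definition}

Thus $\lambda$ is the largest probability that $r$ independent, identically distributed choices among the $V_i$ form a free sequence.

\begin{lemma}\label{Lem_MinMax}
For every flat $A$, the greatest length of a sequence of $V_i$'s that is free over $A$ equals $r(A)$. In particular, $r(A) \le r$ and $B \neq \emptyset$.
\end{lemma}

\begin{proof}
Work in $V/A$ and take a longest such sequence. By Lemma \ref{Lem_Tight}, the image of every $V_i$ with $\dim_A V_i \ge 2$ lies in a member of its partial cover. This partial cover misses finitely many points, so $r(A)$ is at most the length of the sequence.

Conversely, let $\GG$ be a partial cover in $V/A$ that misses finitely many points. If $\dim_A V_i \ge 2$, then the image of $V_i$ lies in a member of $\GG$. Otherwise $A$ and the preimages of the members and of the missed points would cover $P \cap V_i$ without any of them containing $V_i$. A member $W$ contains at most $\dim W-1$ terms of a free sequence, so the length is at most the cost of $\GG$.
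\end{proof}

The next lemma is the reason that the same integer $m$ appears in both shatter functions.

\begin{lemma}\label{Lem_Neutral}
Let $A$ be a neutral flat. Then $A \cap V_i = 0$ for all $i$, so $A$ is spanned by points of $E$ and $m$ is finite. Moreover, every free sequence of $V_i$'s of length $r$ is free over $A$.
\end{lemma}

\begin{proof}
Let $L_1,\dots,L_r$ be such a free sequence, let $J_1,\dots,J_s$ be its maximal tight sets, and let $W_b = L_{J_b}$. The sequence cannot be extended, so every $V_i$ lies in some $W_b$.

By Lemma \ref{Lem_MinMax}, some sequence $L'_1,\dots,L'_r$ of $V_i$'s is free over $A$. Assign each of its terms to a $W_b$ containing it, and let $c_b$ be the number assigned to $W_b$. If $c_b>0$, then
\[
c_b \le \dim_A W_b - 1 \le \dim W_b - 1 = |J_b|.
\]
But $\sum c_b = r \ge \sum |J_b|$. Hence $c_b = |J_b|$ and $A \cap W_b = 0$ for all $b$, and the $J_b$ partition $\{1,\dots,r\}$. This proves the first assertion.

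The function $\varphi(I) = \dim_A L_I - |I|$ is submodular. Since $A \cap W_b = 0$, it is at least $1$ on the non-empty subsets of $J_b$, and $\varphi(J_b)=1$. So if $I$ meets $J_b$, then
\[
\varphi(I \cup J_b) \le \varphi(I)+\varphi(J_b)-\varphi(I \cap J_b) \le \varphi(I).
\]
It is therefore enough to prove $\varphi(I) \ge 1$ when $I$ is a non-empty union of sets $J_b$. In that case $L_I$ contains at least $|I|$ of the terms $L'_i$, so $\dim_A L_I \ge |I|+1$.
\end{proof}

For the upper bounds, we take pivots over the sum of the components that a hyperplane contains. The components of the pivots then form a free sequence.

\begin{proposition}\label{Prop_AsympUpper}
We have $\rho(n) \le m\binom nr + O(n^{r-1})$ and $\pi(n) \le \lambda m\binom nr + O(n^{r-1})$.
\end{proposition}

\begin{proof}
Assign each point of $P \setminus E$ to one $V_i$ containing it, and fix a tree of depth $n$. For a hyperplane $H$, let $A$ be the sum of the components contained in $H$. This is one of finitely many flats. Let $y_1,\dots,y_j$ be the labels of the pivots over $A$. They lie in $H$ and not in $A$. So they are not in $E$, and the subspaces $L_1,\dots,L_j$ assigned to them are not contained in $H$.

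For non-empty $I$, the points $y_i$ with $i \in I$ are independent modulo $A$ and lie in $H \cap (A+L_I) \subsetneq A+L_I$. Hence $L_1,\dots,L_j$ is free over $A$, and $j \le r(A)$. By Lemma \ref{Lem_Pivot}, the hyperplanes with $j<r$ reach $O(n^{r-1})$ leaves. If $j=r$, then $A$ is neutral and there are at most $\binom nr$ possible sets of pivot levels. This proves the first bound.

Suppose that the tree is level-balanced, with $n_i$ levels assigned to $V_i$. Since $L_1,\dots,L_r$ is free, the number of possible sets of $r$ pivot levels is at most
\[
\sum_{\alpha \in B}\prod_i \binom{n_i}{\alpha_i} \le \frac{g(n_1,\dots,n_k)}{r!} \le \frac{\lambda n^r}{r!}. \qedhere
\]
\end{proof}

For the lower bounds, the points of $E$ separate the neutral flats, and the remaining labels are chosen generically.

\begin{proposition}\label{Prop_AsympLower}
We have $\rho(n) \ge \binom{n}{\le r}$ for all $n$, and $\rho(n) \ge m\binom{n-|E|}{\le r}$ for $n \ge |E|$. Also, $\pi(n) \ge \lambda m\binom nr - O(n^{r-1})$.
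\end{proposition}

\begin{proof}
Let $A \ne V$ be a subspace, let $L_1,\dots,L_j$ be thick and free over $A$, and let $N$ be a finite set of points outside $A$. We claim that, in some tree of depth $n$, at least $\binom{n}{\le j}$ leaves are reached by hyperplanes that contain $A$ and avoid $N$. If $n=0$ or $j=0$, this follows from Remark \ref{Rem_Trace}. Otherwise, label the root by a point $y \in P$ that is generic in $L_j$ for all $A+L_I$ and all $A+z$ with $z \in N$. By Lemma \ref{Lem_Generic}, we may apply induction on $n$ below the $1$-child to $A+y$, the sequence $L_1,\dots,L_{j-1}$, and $N$. Below the $0$-child we apply it to $A$, the sequence $L_1,\dots,L_j$, and $N \cup \{y\}$. Pascal's identity gives the claim.

Taking $A=0$ and $N=\emptyset$ gives the first bound. For the second, label the first $|E|$ levels by the points of $E$. By Lemma \ref{Lem_Neutral}, distinct neutral flats have distinct traces on $E$. Below the node corresponding to the trace of $A$, use the claim with $j=r$ and $N = E \setminus A$.

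For the third bound, let $g$ attain its maximum at $x$, and let $n_i = \lfloor x_i(n-|E|) \rfloor$. Choose a set $Y \subseteq P$ one point at a time, taking $n_i$ points from $V_i$. Make each point generic in its $V_i$ for every sum of components and earlier points. Let $A$ be neutral, let $\alpha \in B$, and let $S \subseteq Y$ consist of $\alpha_i$ of the points taken from $V_i$, for each $i$. Starting from $U=A$, go through $Y$ in order and add the points of $S$ to $U$. We check that the following hold at every stage:
\begin{itemize}
\item $U \neq V$, and the components of the unprocessed points of $S$ are free over $U$;
\item $U$ contains no $V_i$, no point of $E \setminus A$, and no processed point of $Y \setminus S$.
\end{itemize}
They hold at the start by Lemma \ref{Lem_Neutral}, and $U$ is always a sum of components and processed points. If the next point is not in $S$, then it lies outside $U$ by genericity. If it is in $S$, then both conditions persist by Lemma \ref{Lem_Generic}.

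The final $U$ has trace $(A \cap E) \cup S$ on $E \cup Y$. These traces are distinct for distinct pairs $(A,S)$, so Remark \ref{Rem_Trace} gives
\[
\pi(n) \ge m\sum_{\alpha \in B}\prod_i\binom{n_i}{\alpha_i} = \lambda m \binom nr + O(n^{r-1}). \qedhere
\]
\end{proof}

\begin{theorem}\label{Thm_Asymptotic}
Let $F$ be an infinite field and $\of : X \to F^d$ linearly independent. Then
\[
\rho(n) = m\binom nr + O(n^{r-1}) \quad\text{and}\quad \pi(n) = \lambda m\binom nr + O(n^{r-1}).
\]
In particular, both densities of $\CC_{\of}$ equal $r$, and $\rho(n)/\pi(n)$ tends to $1/\lambda \le r^r/r!$.
\end{theorem}

\begin{proof}
Combine Propositions \ref{Prop_AsympUpper} and \ref{Prop_AsympLower}. If $r \ge 1$ and $\alpha \in B$, then $\lambda \ge g(\alpha/r) \ge r!/r^r$, because $\alpha_i^{\alpha_i} \ge \alpha_i!$.
\end{proof}

The bound on the ratio is sharp. In \cite[Example 4.4]{GKNS}, $P$ is a union of $r=d-1$ concurrent lines spanning $V$. There $g = r!\,x_1\cdots x_r$, so $\lambda = r!/r^r$.

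\begin{corollary}\label{Cor_Maximal}
Let $F$ be any field and $\of : X \to F^d$ linearly independent. These conditions are equivalent:
\begin{enumerate}
\item $\CC_{\of}$ is maximal of Littlestone dimension $d-1$;
\item $\CC_{\of}$ has Littlestone density $d-1$;
\item $\CC_{\of}$ has VC-density $d-1$;
\item whenever non-zero subspaces $W_1,\dots,W_s$ cover $\of(X)$, we have $\sum_b(\dim W_b-1) \ge d-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $F$ is finite, all four fail. Otherwise, (4) says that $r=d-1$, and so do (2) and (3) by Theorem \ref{Thm_Asymptotic}. Condition (1) implies (2). Finally, (4) implies (1), since $\binom{n}{\le r} \le \rho(n) \le \binom{n}{\le d-1}$.
\end{proof}

\section{Uniform bounds for the shatter functions of zero sets}

The error terms in Theorem \ref{Thm_Asymptotic} depend on $P$, so it gives no comparison at a prescribed $n$. From now on $F$ is arbitrary, and $a \lesssim b$ means that $a \le Cb$ with $C$ depending only on $d$. We write $a \asymp b$ if $a \lesssim b \lesssim a$. Let $p$ be the characteristic of $F$, with $p=\infty$ in characteristic zero, and let
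\[
\Phi(n) = \prod_{i=0}^{d-2}\bigl(1+\min(n,t_i)\bigr).
\]

\begin{proposition}\label{Prop_UniformUpper}
For $0 \le i \le d-2$, let $\GG_i$ be a partial cover of cost at most $i$ that misses $u_i$ points. Then $\rho(n) \lesssim \prod_{i=0}^{d-2}(1+\min(n,u_i))$. In particular, $\rho(n) \lesssim \Phi(n)$.
\end{proposition}

\begin{proof}
Fix a tree. For a hyperplane $H$, let $A$ be the sum of those members of the $\GG_i$ that lie in $H$. There are at most $2^{d^2}$ possibilities for $A$. Let $H$ have $j \le d-1$ pivots over $A$. A member $W \subseteq H$ contains no pivot label, and any other member contains at most $\dim(W \cap H) = \dim W-1$ of them. So $\GG_i$ misses all but at most $i$ pivot labels.

Choose a pivot whose label is missed by $\GG_{j-1}$, then another whose label is missed by $\GG_{j-2}$, and so on. This matches the pivots with $0,\dots,j-1$. Fix $A$, $j$ and the matching, and reveal the labels in their order along the path. By Lemma \ref{Lem_Pivot}, the label matched with $i$ has at most $\min(n,u_i)$ possibilities, and the labels determine the leaf.
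\end{proof}

For the lower bound, we choose large, well-distributed subsets of $P$ whose spans are free. We then show that the span of one random point from each subset usually contains only boundedly many points of each. The outside input is \cite[Theorem 1]{Lewko}: in the affine plane over any field of characteristic $p$, the number of incidences between $a$ points and $b$ lines is at most
\begin{equation}\label{Eq_Lewko}
3(ab)^{2/3}+a+b+2ab/p,
\end{equation}
where the last term is zero if $p=\infty$. We first deduce a weighted form of Beck's estimate \cite{Beck}.

\begin{lemma}\label{Lem_Beck}
For every $\delta>0$ there is $K \ge 1$, depending only on $\delta$, with the following property. Let $0<s \le p$ be real. Let $\nu$ be a finitely supported measure on the points of an $F$-vector space, with total mass at most $2$ and all atoms at most $1/s$. Then $\sum \nu(\ell)^2 \le \delta$, where the sum is over the lines $\ell$ with $K/s \le \nu(\ell) \le 1/K$.
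\end{lemma}

\begin{proof}
Extend $F$ to an infinite field and project generically. We may then assume that the support lies in an affine plane, with the same collinear triples.

Let $h \ge 68$, and let $b_h$ be the number of lines of mass at least $h/s$. Select each point $z$ independently with probability $s\nu(z)$. By Markov's inequality, more than $8s$ points are selected with probability at most $1/4$. By Chebyshev's inequality, any one of these lines receives fewer than $h/2$ points with probability at most $4/h \le 1/4$. Hence some set of at most $8s$ points has at least $h/2$ points on each of $b \ge b_h/2$ lines. By \eqref{Eq_Lewko},
\[
hb/2 \le 12(sb)^{2/3}+8s+17b.
\]
As $17 \le h/4$, this gives $b_h = O(s^2/h^3+s/h)$ with an absolute constant.

Take $K \ge 68$ and sum over $h = K,2K,4K,\dots$ with $h \le s/K$. The sum in the statement is at most
\[
\sum_h (2h/s)^2\, b_h = O\Bigl(\sum_h (1/h+h/s)\Bigr) = O(1/K). \qedhere
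\]
\end{proof}

A finite non-empty set $S$ of points of $L$ is \emph{$\eps$-spread in $L$} if every proper subspace of $L$ contains at most $\eps|S|$ of them.

\begin{remark}\label{Rem_Random}
Let $L_1,\dots,L_j$ be free, let $S_i$ be $\eps$-spread in $L_i$, and choose $y_i \in S_i$ uniformly and independently. Reveal the $y_i$ in any fixed order. With probability at least $1-2^j\eps$, Lemma \ref{Lem_Generic}(1) applies at every step. In that event the $y_i$ are linearly independent, the unrevealed terms are always free over the sum of the revealed points, and the term revealed last is not contained in $y_1+\dots+y_j$.
\end{remark}

\begin{lemma}\label{Lem_Spread}
For $j \ge 1$ and $0<\delta<1$ there are $M \ge 1$ and $\eps>0$, depending only on $j$ and $\delta$, with the following property. In the setting of Remark \ref{Rem_Random}, let $\mu_i$ be the uniform probability measure on $S_i$, and suppose that $1 \le s \le p$ and $|S_i| \ge s$ for all $i$. Then, with probability at least $1-\delta$,
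\[
\mu_i(y_1+\dots+y_j) \le M/s \quad\text{for all } i.
\]
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=1$, take $M=1$. For $j \ge 2$, it is enough to make the inequality for $i=1$ fail with probability at most $5\delta$, since we may then use symmetry and replace $\delta$ by $\delta/(5j)$.

Let $M_0$ and $\eps_0$ work for $j-1$ and $\delta$, and let $K$ be given by Lemma \ref{Lem_Beck}. Put
\[
M = M_0(1+8K/\delta), \qquad \eps = \min\Bigl(\eps_0,\frac{\delta}{2^j+8K^2}\Bigr), \qquad s' = \frac{s}{2M_0}.
\]
We may assume that $s' \ge 2K$, as otherwise $M/s \ge 1$. Let $U = y_3+\dots+y_j$, and let bars denote images in $V/U$. By Remark \ref{Rem_Random} and the induction hypothesis, the following hold except with probability $2^j\eps+2\delta$:
\begin{enumerate}
\item[(a)] $L_1,L_2$ is free over $U$, and $\bar y_1,\bar y_2$ are distinct points of $V/U$;
\item[(b)] $\mu_1(U+y_1) \le M_0/s$ and $\mu_2(U+y_2) \le M_0/s$.
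\end{enumerate}

Condition on a value of $U$ over which $L_1,L_2$ is free. For $i=1,2$ and a point $z$ of $V/U$, let $\bar\mu_i(z)$ be the probability that $\bar y_i = z$. Let $\nu_i$ be obtained from $\bar\mu_i$ by deleting the atoms larger than $M_0/s$. Then $\nu = \nu_1+\nu_2$ has mass at most $2$ and atoms at most $1/s'$. For a line $\ell$ of $V/U$, the probability that (a) and (b) hold and $\bar y_1+\bar y_2 = \ell$ is at most its \emph{weight}
\[
w(\ell) = \sum_{z,z' \in \ell,\ z \ne z'} \nu_1(z)\nu_2(z').
\]
We bound the total weight of three classes of lines.

First consider the lines with $\nu(\ell)>1/K$. On such a line, the pairs of distinct points have $\nu\times\nu$-mass at least $\nu(\ell)(\nu(\ell)-1/s') \ge 1/(2K^2)$. So there are at most $8K^2$ such lines. Since $\dim_U(L_1+L_2) \ge 3$, no line contains the images of both $L_1$ and $L_2$, and so $w(\ell) \le \eps$. The total weight is at most $8K^2\eps$.

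Second, the lines with $K/s' \le \nu(\ell) \le 1/K$ have total weight at most $\delta$, by Lemma \ref{Lem_Beck}.

Third, call $\ell$ \emph{light} if $\nu(\ell)<K/s'$. For any point $z \in \ell$ we have $w(\ell) \le 2\nu(\ell)\nu(\ell\setminus\{z\})$. Hence the light lines through any given point have total weight at most $4K/s'$, and
\[
\sum_{\ell \text{ light}} w(\ell)\,\bar\mu_1(\ell) \le 4K/s'.
\]
So the light lines with $\bar\mu_1(\ell) > 4K/(\delta s')$ have total weight at most $\delta$.

Altogether, except with probability $4\delta+(2^j+8K^2)\eps \le 5\delta$, we have
\[
\mu_1(U+y_1+y_2) = \mu_1(U)+\bar\mu_1(\bar y_1+\bar y_2) \le \frac{M_0}{s}+\frac{4K}{\delta s'} = \frac Ms. \qedhere
\]
\end{proof}

Lemma \ref{Lem_Spread} works at the scale of the smallest $S_i$. In the next proof, a greedy choice of the $S_i$ lets us apply it separately at each of their sizes.

\begin{proposition}\label{Prop_UniformLower}
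Let $n \le p$. There are partial covers $\GG_0,\dots,\GG_{d-2}$, where $\GG_i$ has cost at most $i$ and misses $u_i$ points, such that
\[
\pi(n) \gtrsim \prod_{i=0}^{d-2}\bigl(1+\min(n,u_i)\bigr)
\]
and each member of $\GG_i$ lies in a member of $\GG_{i'}$ whenever $i \le i'$.
\end{proposition}

\begin{proof}
Let $M$ and $\eps$ work in Lemma \ref{Lem_Spread} for $\delta = 1/(4d)$ and all $j<d$, with $2^d\eps \le \delta$. Let $N = \lfloor n/d \rfloor$. A \emph{piece} is a subset of $P$ of size at most $N$ that is $\eps$-spread in a subspace of dimension at least $2$, which is then its span. Choose pieces $S_1,S_2,\dots$ with spans $L_1,L_2,\dots$, allowing repetitions, where $S_i$ is as large as possible subject to $L_1,\dots,L_i$ being free. The process stops after some number $j \le d-1$ of steps, and the sizes $s_i = |S_i|$ are non-increasing. Let $\GG_i = \GG(L_1,\dots,L_{\min(i,j)})$. These are nested as required, since tight sets remain tight.

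We first bound the $s_i$ from below. Let $Q$ consist of $\min(N,u_i)$ points missed by $\GG_i$, and suppose that $|Q|>\eps^{-d}$. Take a subspace $L$ of least dimension with $|Q \cap L| \ge \eps^{d-\dim L}|Q|$. Then $\dim L \ge 2$, and $Q \cap L$ is $\eps$-spread in $L$ by minimality. Moreover, $L$ lies in no member of $\GG_i$. By Lemma \ref{Lem_Tight} and the greedy choice, $i<j$ and $s_{i+1} \ge \eps^d|Q|$. Hence
\begin{equation}\label{Eq_Sizes}
s_1\cdots s_j \gtrsim \prod_{i=0}^{d-2}\bigl(1+\min(n,u_i)\bigr).
\end{equation}

Now choose $y_i \in S_i$ uniformly and independently, and let $U = y_1+\dots+y_j$. Fix $i$, and let $h$ be the last index with $s_h = s_i$. The sequence $L_1,\dots,L_h,L_i$ is not free, since otherwise $S_i$ would have been available at step $h+1$. So $L_i \subseteq L_I$ for some tight $I \subseteq \{1,\dots,h\}$.

By Remark \ref{Rem_Random}, with probability at least $1-\delta$ the points $y_1,\dots,y_j$ are independent and $L_i \not\subseteq U$. In that event $U \cap L_I$ has dimension at most $|I|$, so it is the sum of the chosen points with indices in $I$. Thus $U \cap L_i \subseteq y_1+\dots+y_h$. Apply Lemma \ref{Lem_Spread} to $S_1,\dots,S_h$ with $s=s_i$. It follows that, with probability at least $1-2\delta$, the subspace $U$ is proper and contains at most $M$ points of $S_i$.

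Consequently, at least half of all tuples span a proper subspace containing at most $M$ points of every $S_i$. Each such subspace arises from at most $M^j$ tuples. The set $Y = \bigcup S_i$ has at most $n \le |F|$ points, and distinct subspaces spanned by points of $Y$ have distinct traces on $Y$. By Remark \ref{Rem_Trace}, $\pi(n) \ge s_1\cdots s_j/(2M^j)$. Now apply \eqref{Eq_Sizes}.
\end{proof}

\begin{theorem}\label{Thm_Uniform}
Let $F$ be a field and $\of : X \to F^d$ linearly independent.
\begin{enumerate}
\item If $n \le p$, then $\pi(n) \asymp \rho(n) \asymp \Phi(n)$.
\item If $F = \FF_p$ and $n \ge p$, then $\pi(n) \asymp \rho(n) \asymp |\CC_{\of}| \asymp \Phi(p)$.
\end{enumerate}
In particular, if $F$ has characteristic zero or is a prime field, then $\rho(n) \le C_d\,\pi(n)$ for all $n$, where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
(1) follows from Propositions \ref{Prop_UniformUpper} and \ref{Prop_UniformLower}, since $u_i \ge t_i$.

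(2): We have $\pi(p) \le \pi(n) \le \rho(n) \le |\CC_{\of}|$, so it suffices to prove that $|\CC_{\of}| \lesssim \pi(p)$. Take the $\GG_i$ and $u_i$ from Proposition \ref{Prop_UniformLower} with $n=p$, and set $\GG_{d-1} = \{V\}$ and $u_{d-1}=0$. Let $h$ be least with $u_h \le p$. Fix a basis of each $W \in \GG_h$. Let $P'$ consist of the points of $P$ missed by $\GG_h$, together with all points on the lines spanned by two vectors of one of these bases. Then $|P'| \lesssim p$.

The trace $H \cap P'$ tells us which basis vectors of $W$ are annihilated by a functional defining $H$, and gives the ratios of its values on the others (this separating system appears in \cite{HPT}). So it determines every $H \cap W$, and hence $H \cap P$. Thus $|\CC_{\of}|$ is at most the number of traces on $P'$.

For $i \ge h$, nesting shows that $\GG_i$ misses at most $u_i \le p$ points of $P'$. For $i<h$, we have $u_i>p$. Applying Proposition \ref{Prop_UniformUpper} to $P'$ at depth $|P'|$ gives
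\[
|\CC_{\of}| \lesssim p^h\prod_{i=h}^{d-2}(1+u_i) \le \prod_{i=0}^{d-2}\bigl(1+\min(p,u_i)\bigr) \lesssim \pi(p). \qedhere
\]
\end{proof}

\section{Zero sets of three functions over an arbitrary field}

The product formula can fail when $n>p$. If $F$ is infinite, $P$ is the projective plane over $\FF_p$, and $n=|P|$, then both shatter functions have order $p^2$, whereas $\Phi(n)$ has order $p^4$. We show that, for $d=3$, the shatter functions are nevertheless comparable. If $\pi(n)$ is small, then every set of about $n$ points satisfies an algebraic constraint of low degree. These constraints coincide, and the resulting single constraint also controls trees.

We work in the projective plane of coefficient vectors $x=(x_0,x_1,x_2)$ over the algebraic closure of $F$. A point $y \in P$ becomes the line $x \cdot y = 0$, and a hyperplane of $V$ becomes a point. A \emph{vertex} of a set $Y$ of lines is a point on at least two of them. Distinct vertices of $Y \subseteq P$ give distinct traces on $Y$, so $Y$ has at most $\pi(|Y|)$ vertices.

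A \emph{form of degree $e$} is a non-zero triple $\omega = (\omega_0,\omega_1,\omega_2)$ of homogeneous polynomials of degree $e$ with $x\cdot\omega=0$. Equivalently, it is a non-zero section $\sum\omega_i\,dx_i$ of $\Omega^1(e+1)$. It is \emph{primitive} if its coordinates have no common factor. The line $x \cdot y=0$ is \emph{invariant} if the pullback of $\omega$ to it vanishes, that is, if $\omega(x)$ is a multiple of $y$ at each of its points.

\begin{lemma}\label{Lem_Unique}
Forms of degrees $e$ and $e'$ with at least $e+e'$ common invariant lines are polynomial multiples of the same primitive form.
\end{lemma}

\begin{proof}
Both forms are orthogonal to $x$, so $\omega\times\omega' = Gx$ for a homogeneous polynomial $G$ of degree $e+e'-1$. It vanishes on each common invariant line, so $G=0$.
\end{proof}

The next lemma is a characteristic-free version of a known estimate for logarithmic vector fields (compare du Plessis and Wall \cite{dPW}). Its proof is the Riemann--Roch argument of Schwarzenberger \cite{Schwarzenberger}.

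\begin{lemma}\label{Lem_Form}
Let $Y$ be a set of $2t \ge 4$ lines with at most $v$ vertices, where $4v \le t^2$. There is a primitive form $\omega$ such that the degree of $\omega$ plus the number of non-invariant lines of $Y$ is at most $2\sqrt v$.
\end{lemma}

\begin{proof}
Let $c_z$ be the number of lines through the vertex $z$, and let $b = \sum_z(c_z-1)$. Since $\sum_z\binom{c_z}{2} = \binom{2t}{2}$, the Cauchy--Schwarz inequality gives $b \le 2t\sqrt v \le t^2$.

Let $\EE$ be the kernel of the pullback map $\Omega^1 \to \bigoplus_{\ell \in Y}\Omega^1_\ell$. The image has no non-zero subsheaf of finite support, so $\EE$ is locally free of rank $2$. Its determinant is $\mathcal{O}(-2t-3)$.

The cokernel is supported at the vertices. Take affine coordinates $\xi,\eta$ centered at $z$. For $G_1,G_2$ homogeneous of degree $j$, pulling back $G_1\,d\xi+G_2\,d\eta$ amounts to evaluating $\xi G_1+\eta G_2$ at $c_z$ distinct directions. This map has rank $\min(c_z,j+2)$. Summing over $j \ge 0$, the cokernel has length $\binom{c_z-1}{2}$ at $z$, and so total length $\binom{2t}{2}-b$. Therefore
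\[
\chi(\EE(t)) = (t^2-1)-2t(t-1)+\binom{2t}{2}-b = t^2+t-1-b.
\]
Since $\EE^\vee \cong \EE(2t+3)$, Serre duality gives $h^2(\EE(t)) = h^0(\EE(t))$. Thus $2h^0(\EE(t)) \ge t^2+t-1-b > 0$.

The non-zero sections of $\EE(t)$ are the forms of degree $t-1$ for which all lines of $Y$ are invariant. By Lemma \ref{Lem_Unique}, they are multiples of one primitive form $\omega$. A multiple $G\omega$ qualifies exactly when $G$ vanishes on the lines of $Y$ that are not invariant for $\omega$. Let $e$ be the number of these lines plus $\deg\omega$. Then $1 \le e \le t-1$ and $h^0(\EE(t)) = \binom{t-e+1}{2}$. Hence $t(t-e) \ge 2h^0(\EE(t)) \ge t^2-b$, which gives $e \le b/t \le 2\sqrt v$.
\end{proof}

\begin{theorem}\label{Thm_Plane}
Let $F$ be any field and $\of : X \to F^3$ linearly independent. Then $\rho(n) \le 324\,\pi(n)$ for all $n$.
\end{theorem}

\begin{proof}
Let $v=\pi(n)$, $e = 2\sqrt v$ and $t = \lfloor n/2 \rfloor$. If $|P| \le n$, then $\rho(n)=\pi(n)$. If $t<4e$, then $\rho(n) \le (n+1)^2 \le 324v$. So assume that $|P|>n$ and $t \ge 4e$. By the de Bruijn--Erd\H{o}s theorem \cite{dBE}, $n$ non-concurrent lines have at least $n$ vertices, so $v \ge n$.

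Lemma \ref{Lem_Form} gives a primitive form for each $2t$-element subset of $P$. If two subsets differ by one exchange, their forms have at least $2t-1-2e \ge 2e$ common invariant lines. By Lemma \ref{Lem_Unique}, they agree up to a scalar. So one primitive form $\omega$, of degree at most $e$, serves for all subsets. It follows that the set $D$ of non-invariant lines in $P$ has at most $e$ elements.

The form $\omega$ vanishes wherever two invariant lines meet. By B\'ezout's theorem, there are at most $e^2=4v$ such points. Now fix a tree of depth $n$ and take pivots over $0$. By Lemma \ref{Lem_Pivot}, at most $n+1$ leaves have fewer than two pivots, and at most $2|D|n$ have two pivots with at least one label in $D$. In the remaining case, the hyperplane is the intersection point of two invariant lines. Hence
\begin{equation}\label{Eq_Plane}
\rho(n) \le n+1+2|D|n+4v.
\end{equation}

It remains to bound $|D|n$. Take $Y$ with $D \subseteq Y \subseteq P$ and $|Y|=2t$, and let $\ell \in D$. The pullback of $\omega$ to $\ell$ is non-zero, so it has $\deg\omega-1$ zeros counted with multiplicity. We claim that it vanishes to order at least $c-1$ at a point $z \in \ell$ lying on $c$ invariant lines. Choose coordinates with $\ell = \{x_2=0\}$ and $z=(1:0:0)$. The pullback is $G\cdot(x_0\,dx_1-x_1\,dx_0)$, where $\omega_0|_\ell = -x_1G$. The polynomial $\omega_0 = \omega\cdot z$ vanishes on every invariant line through $z$. So $x_1^c$ divides $x_1G$, which proves the claim.

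As $Y$ has at least $2t-e$ invariant lines, they meet $\ell$ in at least $2t-2e$ distinct points. At most $e$ of these lie on other lines of $D$. Summing over $\ell \in D$ gives $v \ge |D|(2t-3e) \ge |D|t \ge |D|n/3$. By \eqref{Eq_Plane}, $\rho(n) \le 12v$.
\end{proof}

\section{Conclusion}

We finish with three examples. The first shows that Littlestone maximality is automatic in a common situation.

\begin{example}
Let $X$ be a connected topological space, and let $\of : X \to \RR^d$ be continuous, linearly independent and nowhere zero. Then $\CC_{\of}$ is maximal of Littlestone dimension $d-1$. Indeed, let subspaces $W_1,\dots,W_s$ cover $\of(X)$, each of them meeting it. Their preimages are closed and cover $X$, so the $W_b$ can be ordered so that each one after the first meets an earlier one non-trivially. Then $d \le 1+\sum_b(\dim W_b-1)$, and Corollary \ref{Cor_Maximal} applies.
\end{example}

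The limiting ratio of the two shatter functions can be irrational, even for a familiar family.

\begin{example}
Consider the quadratic splines with knots $0$ and $1$. That is, let $X=F=\RR$, write $x_+ = \max(x,0)$, and let
\[
\of(x) = \bigl(1,\ x,\ x^2,\ x_+^2,\ (x-1)_+^2\bigr).
\]
The three intervals give thick subspaces $V_1,V_2,V_3$ of dimension $3$, with $\dim(V_1+V_2) = \dim(V_2+V_3)=4$ and $\dim(V_1+V_3)=5$. So $r=4$, $m=1$, and
\[
g(x,y,z) = 6x^2z^2+12xyz(x+y+z).
\]
For fixed $y$, the maximum on probability vectors has $x=z$, and there $g = 6x^4-24x^3+12x^2$. On $[0,1/2]$ this is largest at $x=(3-\sqrt5)/2$. Therefore
\[
\rho(n) = \binom{n}{\le 4}, \qquad \pi(n) = \bigl(15\sqrt5-33\bigr)\binom n4+O(n^3).
\]
In particular, $\pi$ is not eventually a polynomial or a quasi-polynomial.
\end{example}

The last example shows that Theorem \ref{Thm_Plane} does not follow from the matroid axioms alone.

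\begin{example}\label{Ex_Matroid}
Mark $k = \lfloor\sqrt q\rfloor$ directions in the affine plane $\FF_q^2$. Let $\CC$ consist of the empty set, the singletons, the affine lines in unmarked directions, and the pairs of points that determine a marked direction. These are the proper flats of a matroid of rank $3$. Let $n=k(q-1)$, so that every point lies in $n$ marked pairs.

Label the all-zero path of a tree by distinct points $x_1,\dots,x_n$. After a first answer $1$ at $x_i$, use $n-i$ new points that form marked pairs with $x_i$. This shows that $\rho_\CC(n) \ge \binom n2$.

On the other hand, in any set of $n$ points, each direction is determined by at least $n^2/q-n$ ordered pairs, by the Cauchy--Schwarz inequality. So the set contains at most $n^2-(q-k)(n^2/q-n) \le kn^2/q+qn$ marked pairs. There are at most $1+n+q^2+q$ other traces, and hence $\pi_\CC(n) = O(n^{5/3})$.
\end{example}

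One case of the uniform question remains open. For $d \ge 4$, does $\rho(n) \le C_d\,\pi(n)$ hold over every field? By Theorem \ref{Thm_Uniform}, it would suffice to treat $n>p$ over non-prime fields of characteristic $p$.

\end{document}
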